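# A Short Proof of the End-to-End Regret Bound for Workflow Search Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the end-to-end regret bound of Jiang, Hong, Imani, Bastian and Lan (2026) for GP-UCB-WS, an algorithm that searches over task decompositions with a Gaussian process (GP) surrogate. We prove the bound in a few lines, with its original constants and with probability one. A workflow enters the objective only as an input to the policy, so all workflows have the same optimal value and the regret is zero. A second, equally short argument covers objectives that do depend on the workflow, under the original hypotheses of a GP prior and bounded returns. Each argument rests on a degeneracy of the statement. We show that this cannot be avoided: with both degeneracies removed, the bound is false. We also prove two nondegenerate guarantees, one for the trained policies and one with a corrected bias term.

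**Keywords:** Reinforcement Learning, Bayesian Optimization, Regret Analysis.

## 1. Introduction

A long task can become easier to learn when the agent is told in which order to pursue its milestones. Jiang et al. (2026) call such an order a *workflow* and search for a good one with an upper confidence bound (UCB) rule. Their main result, Theorem 2 of that paper, bounds the regret of this search by a GP-UCB term, a training term and a selection-bias term.

The published argument passes through six lemmas and an intermediate theorem, and it contains an invalid step. Between its equations (53) and (54), it asserts that the weights of GP regression have $\ell_1$ norm at most one. This norm can be arbitrarily large.

In this work, we start from the definition of the regret. A workflow is scored by the best return of any policy that receives it as input. Whatever a policy does on one input, another policy can do on any other, so all workflows receive the same score. This proves the theorem without concentration inequalities, posterior calculations or information gain.

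The proof also shows that the theorem, as stated, says nothing about the quality of the search. A reader may have a stronger statement in mind, with a workflow-dependent objective and an arbitrary nonzero kernel. We do not prove that statement: we give a counterexample and a corrected version.

The paper makes the following contributions:

- **Short proof.** We prove the stated bound in full, with no added hypothesis (Theorem 1).
- **Trained policies.** We bound the regret of the policies actually returned, which need not vanish (Theorem 2).
- **Correction.** For workflow-dependent objectives with Gaussian noise, we prove the bound with the bias multiplied by the $\ell_1$ norm of the regression weights (Theorem 3).
- **Counterexample.** We show that this factor cannot be dropped, and that the uncorrected bound also fails under the algorithm's own best-of-$M$ feedback (Theorem 4).

## 2. Related Work

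**Regret analysis of GP-UCB.** Srinivas et al. (2010) treat unbiased Gaussian observations using confidence intervals, optimism and a bound on the sum of posterior variances. Jiang et al. (2026) extend this argument to biased observations, and we know of no other treatment of their theorem. Theorems 1 and 2 use none of these ingredients. The proof of Theorem 3 is the argument of Srinivas et al., applied to de-biased observations as in Jiang et al., and we claim no new technique there.

**Invariance of optimal values.** Potential-based shaping preserves optimal policies (Ng et al., 1999). Memory does not increase the optimal discounted return (Puterman, 1994; Laroche and Tachet des Combes, 2023). Lemma 1 is an elementary observation of the same kind, and its extension to progress flags uses the classical occupancy-measure argument.

**Misspecified bandits.** Optimistic algorithms can suffer linear regret under model error (Ghosh et al., 2017). In dimension $d$, a uniform error can be amplified by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Bogunovic and Krause (2021) give corresponding upper bounds for kernels. Maran and Szepesvári (2026) control the amplification through a Lebesgue constant, and the factor in Theorem 3 is a finite-sample version of it. The construction closest to our counterexample is due to Hamidi and Bayati (2020). They mislead Thompson sampling by accumulating coordinatewise biases against a normalized sum of basis vectors.

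In summary, the tools below are standard and bias amplification is a known phenomenon. Our contribution is to identify why the workflow-search bound holds as stated and where it stops holding.

## 3. Problem Formulation

Let $(\mathcal S,\mathcal A,P,r,\gamma,\rho_0)$ be a discounted Markov decision process (MDP). As usual, the spaces are standard Borel and the discounted rewards are absolutely summable in expectation. Let $\mathcal W$ be a finite set of workflows. A workflow-conditioned policy assigns an action distribution $\pi(\cdot\mid s,w)$ to each state and workflow. Its return is

$$
J_r(\pi;w)=\mathbb E\sum_{j\ge0}\gamma^j r(s_j,a_j,s_{j+1}),
\tag{1}
$$

where $s_0\sim\rho_0$, $a_j\sim\pi(\cdot\mid s_j,w)$ and $s_{j+1}\sim P(\cdot\mid s_j,a_j)$. The objective and the regret of a sequence $w_1,\dots,w_T$ are

$$
f(w)=\max_\pi J_r(\pi;w),\qquad
\mathrm{Reg}_T=\sum_{t=1}^T\big(f(w^\star)-f(w_t)\big),
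\tag{2}
$$

where $w^\star$ maximizes $f$. These are the definitions in Sections 3 and 5 of Jiang et al., and we call them the **original model**.

That paper also describes the policy as following its workflow, although no such constraint appears in the maximization. To cover this reading, we also consider the **workflow-dependent model**. In it, the admissible policies, rewards and transitions may all vary with $w$.

## 4. Methodology

We recall the parts of GP-UCB-WS needed to state the results.

### 4.1. Inner Loop: Training and Checkpoint Selection

In round $t$, training on $w_t$ produces checkpoints $\pi_{t,1},\dots,\pi_{t,M}$ with values $J_{t,m}=J_r(\pi_{t,m};w_t)$. Each value is estimated by the mean $\hat J_{t,m}$ of $K$ episode returns. As in the original analysis, these returns are independent with mean $J_{t,m}$, given everything that precedes the batch. The round reports $y_t=\max_m\hat J_{t,m}$ and returns a checkpoint $\hat\pi_t$ attaining this maximum.

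The fixed-budget target $g_M(w)$ is the expectation of $\max_m J_{t,m}$ for a training run on $w$.

### 4.2. Outer Loop: Workflow Selection

Fix $R>0$, $\delta\in(0,1)$ and a positive semidefinite kernel $k$ with $k(w,w)\le1$. Let $C_t$ be the Gram matrix of $w_1,\dots,w_t$, and let $k_t(w)=(k(w_s,w))_{s\le t}$. Define

$$
\alpha_t(w)=(C_t+R^2I)^{-1}k_t(w),\qquad
\mu_t(w)=\alpha_t(w)^\top y_{1:t},\qquad
\sigma_t^2(w)=k(w,w)-\alpha_t(w)^\top k_t(w).
$$

With a fixed rule for ties, the algorithm selects

$$
w_t\in\arg\max_w\ \mu_{t-1}(w)+\sqrt{\beta_t}\,\sigma_{t-1}(w),
\qquad \beta_t=2\log\frac{|\mathcal W|\pi^2t^2}{6\delta}.
\tag{3}
$$

The maximum information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+R^{-2}C_T)$ over all sequences of $T$ workflows.

## 5. Convergence Analysis

Jiang et al. use the following hypotheses, taken from their Theorem 2 and Lemmas 3 and 4.

- **(H1)** $0\le f(w)-g_M(w)\le\Delta_M$ for all $w$.
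- **(H2)** All episode returns lie in $[-V,V]$ almost surely, for a constant $V>0$.
- **(H3)** $g_M$ has law $\mathcal{GP}(0,k)$.
- **(H4)** Given $w_t$ and the earlier rounds, $Z_t=\max_mJ_{t,m}-g_M(w_t)$ satisfies $\mathbb Ee^{\lambda Z_t}\le e^{\lambda^2\sigma_{\rm train}^2/2}$ for all real $\lambda$.

They also assume anchored reward shaping, which we will not need. Set

$$
\Gamma_T=\sqrt{\frac{8\,T\beta_T\gamma_T}{\log(1+R^{-2})}},\qquad
B=\frac V{\sqrt K}\sqrt{2\log\frac{M\pi^2T^2}{6\delta}}.
\tag{4}
$$

Their main theorem states that, with probability at least $1-\delta$,

$$
\mathrm{Reg}_T\le\Gamma_T+2T\Delta_M+2TB.
\tag{$\star$}
$$

**High-level proof sketch.** (i) In the original model, relabeling the input of a policy shows that $f$ is constant. (ii) In either model, (H2) and (H3) force $g_M=0$, because a bounded Gaussian variable is constant. Either observation alone gives $(\star)$.

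**Scope of the assumptions.** Jiang et al. specialize $(\star)$ to $\Delta_M=C_{\rm ppo}/\sqrt M$, using a rate for proximal policy optimization imported from Huang et al. (2024). We neither use nor reprove that rate. Theorem 1(a) gives $(\star)$ for every $\Delta_M\ge0$, including this value.

Complete proofs are in Appendix A.

### 5.1. Key lemmas

**Lemma 1 (All workflows have the same optimal value)** *In the original model, $f$ is constant. This remains true if policies may also read workflow-specific progress flags computed from the history.*

**Lemma 2 (A bounded Gaussian target vanishes)** *In either model, (H2) and (H3) imply that $g_M\equiv0$ almost surely.*

### 5.2. Main theorems

**Theorem 1 (End-to-end regret)** *Let the workflows be selected by any rule.*

*(a) In the original model, $\mathrm{Reg}_T=0$.*

*(b) In the workflow-dependent model, (H1)–(H3) imply $\mathrm{Reg}_T\le T\Delta_M$ almost surely.*

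*In both cases, $(\star)$ holds with probability one, simultaneously for all $T$.*

*Sketch.* Part (a) is Lemma 1. For part (b), Lemma 2 and (H1) confine $f$ to $[0,\Delta_M]$.

This settles the theorem of Jiang et al., and nothing below is needed for it. The next result replaces the ideal value $f(w_t)$ by the value of the policy actually trained.

**Theorem 2 (Regret of the trained policies)** *Fix an MDP in the original model and assume (H1), (H2) and (H4). For any selection rule, with probability at least $1-\delta$,*

$$
\sum_{t=1}^T\big(f(w^\star)-J_r(\hat\pi_t;w_t)\big)
\le\sigma_{\rm train}\sqrt{2T\log(2/\delta)}+T\Delta_M+2TB.
$$

*If $\sigma_{\rm train}\le R\le\sqrt T$ and $\max_wk(w,w)=1$, this is at most the right side of $(\star)$.*

*Sketch.* Choosing a checkpoint costs at most $2B$ per round, and training costs at most $\Delta_M-Z_t$. Choosing the workflow costs nothing.

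A nonzero Gaussian prior requires dropping (H2). We then specify the observation model directly.

**Theorem 3 (Corrected bound for a nonzero prior)** *In the workflow-dependent model, assume (H1) and (H3), and let $B\ge0$ be any constant. Suppose that $y_t=g_M(w_t)+\varepsilon_t+b_t$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,R^2)$ and independent of $g_M$, and $b_t\in[-B,B]$ is a function of $y_{1:t-1}$. Then rule (3) satisfies, with probability at least $1-\delta$,*

$$
\mathrm{Reg}_T\le\Gamma_T+T\Delta_M+2T\Lambda B,
\qquad \Lambda=\max_{t<T,\ w\in\mathcal W}\|\alpha_t(w)\|_1 .
$$

*Sketch.* The bias moves each posterior mean by at most $\Lambda B$. The usual optimism argument then applies.

When $\Lambda\le1$, as for diagonal kernels, this recovers $(\star)$. Jiang et al. state their noise condition as sub-Gaussian, but their equations (50), (72) and (78) use a Gaussian likelihood. We do not settle whether Theorem 3 extends to sub-Gaussian noise.

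## 6. Counterexample

**Workflows and objective.** Fix $\delta$, let $d$ be large, and put $L=\log d$ and $T=d^2$. The workflows are the standard basis vectors $e_1,\dots,e_d$ of $\mathbb R^d$ together with

$$
u_S=-\frac1{2\sqrt d}\sum_{i\in S}e_i,\qquad S\subseteq\{1,\dots,d\}.
$$

Take $k(w,w')=\langle w,w'\rangle$ and $f(w)=g_M(w)=\langle\theta,w\rangle$, where $\theta\sim\mathcal N(0,I_d)$. Then (H3) holds, and (H1) holds with $\Delta_M=0$.

After one query at each $e_i$, the regression weights at $u_{\{1,\dots,d\}}$ have $\ell_1$ norm $\sqrt d/(2+2R^2)$. This refutes the step mentioned in the introduction. To refute the regret bound itself, we consider two kinds of feedback.

**Best-of-$M$ feedback.** Take a one-step MDP with action set $\mathcal W$, in which action $a$ earns $\langle\theta,a\rangle\pm L\sqrt d$ with an independent fair sign. Workflow $w$ admits only the action $w$, so (H4) holds with $\sigma_{\rm train}=0$. Set $K=M=d$ and $V=2L\sqrt d$. As in Jiang et al., take $R=V/\sqrt K=2L$ and let $B$ be given by (4).

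**Gaussian feedback.** Take the model of Theorem 3 with $R=1$ and constant bias $b_t=B=2L$.

**Theorem 4 (Failure of the nondegenerate bound)** *For either kind of feedback, the right side of $(\star)$ is $O(TL^{3/2})$, whereas rule (3) incurs*

$$
\mathrm{Reg}_T\ge T\big(\sqrt d/6-L\big)
\tag{5}
$$

*with probability tending to one as $d\to\infty$. For best-of-$M$ feedback, there is a set $E$ with $\Pr(\theta\in E)\to1$ such that every fixed $\theta\in E$ satisfies (H2) and gives (5) with probability at least $1-d^2(0.9)^d$.*

*Sketch.* The upward bias makes every observation of a basis vector nonnegative. The algorithm then never tries any $u_S$, although one of them has value of order $\sqrt d$.

Thus, in the workflow-dependent model, $(\star)$ fails if the prior is merely a device of the algorithm. It also fails if the prior is exact and (H2) is required only with probability $1-o(1)$.

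## 7. Conclusion

The end-to-end bound for GP-UCB-WS follows directly from its definitions, because its objective does not distinguish between workflows. In the original model, workflows affect only how well a policy is learned within a budget, and Theorem 2 bounds that loss. When the objective depends on the workflow and the prior is nonzero, regression can amplify the selection bias, and a valid bound must account for this.

## Appendix A. Proofs for Sections 5 and 6

### A.1. The end-to-end bound

**Proof of Lemma 1.** Given workflows $w,w'$ and a policy $\pi$, define $\pi'(\cdot\mid s,v)=\pi(\cdot\mid s,w)$ for all $v\in\mathcal W$. Since $P$, $r$, $\gamma$ and $\rho_0$ do not involve the workflow, (1) gives $J_r(\pi';w')=J_r(\pi;w)$. Hence $f(w')\ge f(w)$, and symmetry gives equality.

For the extension to progress flags, it suffices to match the return of any history-dependent policy with a stationary one. Let $\nu=\sum_j\gamma^j\,\mathrm{Law}(s_j,a_j)$, and disintegrate it as $\nu(ds,da)=\bar\nu(ds)\,q(da\mid s)$. Let $P_q$ be the state transition kernel of the stationary policy $q$. Then $\bar\nu=\rho_0+\gamma\bar\nu P_q$, and iteration gives $\bar\nu=\sum_j\gamma^j\rho_0P_q^j$. So $q$ has the same measure $\nu$, and hence the same return $\int r(s,a,s')P(ds'\mid s,a)\,\nu(ds,da)$. ∎

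**Proof of Lemma 2.** By (H2), every checkpoint value lies in $[-V,V]$, so $|g_M(w)|\le V$ almost surely. By (H3), $g_M(w)$ is a centered Gaussian variable. Being bounded, it is zero almost surely. Since $\mathcal W$ is finite, this holds for all $w$ at once. ∎

**Proof of Theorem 1.** In case (a), every summand in (2) is zero by Lemma 1. In case (b), Lemma 2 and (H1) give $0\le f\le\Delta_M$, so every summand is at most $\Delta_M$. Since $\Gamma_T$, $\Delta_M$ and $B$ are nonnegative, $(\star)$ follows in both cases. ∎

### A.2. The nondegenerate bounds

**Proof of Theorem 2.** Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2V^2/2}$ whenever $|X|\le V$. Put $\xi_{t,m}=\hat J_{t,m}-J_{t,m}$. For $m\ne m'$, apply the lemma conditionally to the later batch and then to the earlier one. This gives

$$
\mathbb Ee^{\lambda(\xi_{t,m}-\xi_{t,m'})}\le e^{\lambda^2V^2/K}.
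$$

Markov's inequality with $\lambda=KB/V^2$ and a union bound yield

$$
\Pr\big(\exists\,t,m,m':\ \xi_{t,m}-\xi_{t,m'}>2B\big)
\le TM^2e^{-KB^2/V^2}=\frac{36\,\delta^2}{\pi^4T^3}<\frac\delta2 .
$$

Outside this event, the empirically best checkpoint is within $2B$ of the truly best one. By (H1) and Lemma 1,

$$
J_r(\hat\pi_t;w_t)\ge g_M(w_t)+Z_t-2B\ge f(w^\star)-\Delta_M+Z_t-2B.
$$

By (H4), $\mathbb Ee^{-\lambda\sum_tZ_t}\le e^{T\lambda^2\sigma_{\rm train}^2/2}$. Hence $-\sum_tZ_t\le\sigma_{\rm train}\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. Summing over $t$ proves the bound.

For the last assertion, query a workflow with $k(w,w)=1$ repeatedly. This shows that $\gamma_T\ge\frac12\log(1+T/R^2)\ge\frac14$. Also $\log(1+R^{-2})\le R^{-2}$ and $\beta_T\ge\log(2/\delta)$. Therefore $\Gamma_T^2\ge2R^2T\log(2/\delta)\ge2\sigma_{\rm train}^2T\log(2/\delta)$. ∎

**Proof of Theorem 3.** Let $z_t=y_t-b_t$. By induction, $y_{1:t-1}$, $w_t$ and $b_t$ are functions of $z_{1:t-1}$. The likelihood of $z_{1:t-1}$ given $g_M$ is therefore proportional to $\prod_{s<t}e^{-(z_s-g_M(w_s))^2/(2R^2)}$, as for a fixed design. Gaussian conditioning gives

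$$
g_M(w)\mid z_{1:t-1}\ \sim\ \mathcal N\big(\alpha_{t-1}(w)^\top z_{1:t-1},\ \sigma_{t-1}^2(w)\big).
$$

For $t\le T$, this mean differs from $\mu_{t-1}(w)$ by at most $\Lambda B$.

A standard normal variable $N$ satisfies $\Pr(|N|>x)\le e^{-x^2/2}$ for $x\ge0$, and $\sum_{t\ge1}|\mathcal W|e^{-\beta_t/2}=\delta$. So, with probability at least $1-\delta$,

$$
|g_M(w)-\mu_{t-1}(w)|\le\sqrt{\beta_t}\,\sigma_{t-1}(w)+\Lambda B
\qquad\text{for all }w\text{ and }t\le T.
$$

Write $v_t=\sigma^2_{t-1}(w_t)\in[0,1]$. Applying this inequality at $w^\star$ and $w_t$, and using (H1) and (3), we obtain

$$
f(w^\star)-f(w_t)\le\Delta_M+g_M(w^\star)-g_M(w_t)
\le\Delta_M+2\Lambda B+2\sqrt{\beta_Tv_t}.
\tag{6}
$$

Successive Schur complements and Bernoulli's inequality give

$$
e^{2\gamma_T}\ge\det(I+R^{-2}C_T)=\prod_{t=1}^T(1+R^{-2}v_t)\ge(1+R^{-2})^{\sum_tv_t}.
$$

By Cauchy–Schwarz, $\sum_t2\sqrt{\beta_Tv_t}\le2\sqrt{T\beta_T\sum_tv_t}\le\Gamma_T$. Summing (6) finishes the proof. ∎

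### A.3. The counterexample

**Proof of Theorem 4.**

*Step 1: Nonnegative observations confine the search to the basis.* Suppose that all queries before round $t$ were basis vectors and all observations were nonnegative. Let $n_i$ be the number of queries at $e_i$, and let $Y_i\ge0$ be the sum of their observations. After reordering, the Gram matrix is block diagonal with all-ones blocks, so

$$
\mu_{t-1}(w)=\sum_i\langle w,e_i\rangle\frac{Y_i}{n_i+R^2},\qquad
\sigma^2_{t-1}(w)=\sum_i\langle w,e_i\rangle^2\frac{R^2}{n_i+R^2}.
$$

Choose $j$ minimizing $n_j$. For every $S$,

$$
\mu_{t-1}(u_S)\le0\le\mu_{t-1}(e_j),\qquad
\sigma_{t-1}(u_S)\le\tfrac12\sigma_{t-1}(e_j)<\sigma_{t-1}(e_j).
$$

Hence (3) selects a basis vector in round $t$. This includes the case $t=1$.

*Step 2: Every basis vector is far from optimal.* Let

$$
E=\Big\{\theta:\ \max_i|\theta_i|\le L,\ \ \sum_i\max(-\theta_i,0)\ge d/3\Big\}.
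$$

The first condition fails with probability at most $de^{-L^2/2}\to0$. The second holds with probability tending to one by the law of large numbers, because $\mathbb E\max(-\theta_1,0)=1/\sqrt{2\pi}>1/3$. For $\theta\in E$ and $S=\{i:\theta_i<0\}$, we have $f(u_S)\ge\sqrt d/6$, while $|f(e_i)|\le L$ for all $i$.

*Step 3: The observations are nonnegative.* Fix $\theta\in E$. By Steps 1 and 2 and induction on $t$, inequality (5) holds whenever

$$
y_t\ge f(w_t)+L\qquad\text{for all }t\le T.
\tag{7}
$$

With Gaussian feedback, (7) fails only if some $\varepsilon_t<-L$. This has probability at most $d^2e^{-L^2/2}\to0$.

With best-of-$M$ feedback, $\hat J_{t,m}=f(w_t)+LX_{t,m}/\sqrt d$, where the $X_{t,m}$ are independent sums of $d$ fair signs. By the central limit theorem, $\Pr(X_{t,m}\ge\sqrt d)\to\Pr(N\ge1)>0.15$. So, for large $d$, (7) fails with probability at most $d^2(0.9)^d$. Moreover, $|f|\le L\sqrt d$ on $E$, so all returns lie in $[-V,V]$ and (H2) holds.

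*Step 4: The claimed bound is small.* Since $|\mathcal W|=2^d+d$, we have $\beta_T=O(d)$. For both kinds of feedback, $1\le R\le2L$, so $1/\log(1+R^{-2})\le2R^2\le8L^2$. Every Gram matrix $C_T$ has rank at most $d$ and trace at most $T$, so $\gamma_T\le\frac d2\log(1+T)=O(dL)$. Therefore

$$
\Gamma_T=O\big(\sqrt{d^2\cdot d\cdot dL\cdot L^2}\,\big)=O(TL^{3/2}).
$$

Finally, $\Delta_M=0$ and $B=O(L^{3/2})$ in both cases, so the right side of $(\star)$ is $O(TL^{3/2})$. ∎
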